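# Removable Online Multiple Knapsack: A Short Proof of the 8/5 Bound

Claude

*Autonomous unpublished manuscript*

**Keywords** online algorithms · competitive analysis · online knapsack · removable items

**Abstract** We consider the online *Multiple Knapsack* problem with $k$ identical bins, in which the profit of an item equals its size, packed items may be removed for good, and the objective is the total profit of all bins. Cygan, Jeż, and Sgall proved that for every $k\ge2$ this problem has a deterministic $8/5$-competitive algorithm, with no additive constant. We give a much shorter proof of this result, using a different algorithm. The algorithm has five rules and a single way of removing items. In its analysis, one linear inequality takes the place of the original charging scheme.

## 1 Introduction

In the online *Multiple Knapsack* problem, items arrive one at a time, and each must at once be rejected or placed in one of $k$ bins of equal capacity. We deal with the *removable* variant: a packed item may be thrown away later, but it can never be moved to another bin or recovered. The instances are *proportional*, meaning that profits equal sizes, and the goal is to maximize the total profit in the bins (the *sum*-objective).

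We write ALG for the profit of an algorithm and OPT for the offline optimum. An algorithm is $R$-competitive if $\mathrm{OPT}\le R\cdot\mathrm{ALG}$ on every instance. As no additive constant is allowed, the analysis cannot disregard even one poorly filled bin.

### 1.1 Previous and Related Results

For one bin, Iwama and Taketomi [4] showed that the optimal deterministic ratio is $\phi\approx1.618$. Cygan, Jeż, and Sgall [3] classified many variants with several bins. Their most substantial upper bound [3, Theorem 4] is the ratio $8/5$ for the problem above and every $k\ge2$. Their algorithm PROFIT distinguishes eight types of bins and has thirty packing options and a terminal move. Its analysis takes eight lemmata and a charging scheme over single bins, pairs, and triples. They also sketch a simpler algorithm, which approaches $8/5$ only as $k$ grows. We know of no other proof of the bound for all $k\ge 2$.

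As for lower bounds, Balogh et al. [1] proved $1.2287$ for deterministic algorithms that work for every $k\ge 2$, and $1.2$ for randomized ones. Without removals, the optimal ratio tends to $1+\ln2$ as $k$ grows [2,3].

### 1.2 Our Results

We give a deterministic algorithm SPREAD and a self-contained proof that it is $8/5$-competitive for the problem above for every $k\ge2$ (Theorem 1). This is the full guarantee of [3, Theorem 4]. We do not reanalyze PROFIT itself.

Several ideas are taken from [3]:

- the size thresholds, and stopping when the bins are $5/8$ full on average;
- spreading small items over the bins and combining them with large ones;
- the division of the final proof into three cases.

The exception in our Rule 5 is what remains of their Terminal Move, and the end of our Case C corresponds to their Special Move. Keeping the smaller of two items that do not fit together goes back to [4]. Bounding OPT by allowing it one large item per bin and all the other items is standard; see, e.g., [2, Lemma 5].

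The simplification has three sources. First, all removals are made by one greedy operation. Second, one numerical test (Rule 2) decides when to finish a bin, whatever it contains. Third, this test is chosen so that the hardest case reduces to the inequality $\mathrm{OPT}\le3\,\mathrm{ALG}-7k$ for bins of capacity 8. We prove it by summing over the algorithm's bins, without matching them to the bins of the optimum.

## 2 Preliminaries

We scale the instance so that **every bin has capacity 8**, and use the same letter for an item and its size. An item is *small* if its size is in $(0,3]$, *medium* if it is in $(3,4]$, and *large* if it is in $(4,8]$. Two items *conflict* if their total size exceeds 8.

The *size* $s(B)$ of a bin $B$ is the total size of its items. The bin is *free* if $s(B)<1$, *light* if $s(B)<5$, *heavy* if $s(B)\ge5$, and *full* if $s(B)\ge6$. A small item fits in every light bin. A bin that is not full contains at most one non-small item, which we call its *head*. Full bins have no heads.

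We need two kinds of light bins.

**Bare bin:** A light bin whose small items have total size less than 1.

**Plain bin:** A bin of size at least 1 with only small items, in which the items other than one largest item have total size less than 1.

A plain bin has size less than 4 and is not bare. Free bins are bare, and so are light bins with a large head. A bare bin that is not free has a head.

To *insert* an item $x$ into a bin, keep $x$ and scan the old items of the bin from the largest to the smallest. Keep each one that fits with those kept so far, and remove the others. We always denote by $L$ the new size of the bin and by $r$ the total size removed. Clearly,

$$L>8-e\quad\text{for every removed item } e. \tag{1}$$

In particular, an insertion that removes a small item leaves the bin heavy.

## 3 Upper bound for the proportional case

### 3.1 The idea

Since $\mathrm{OPT}\le8k$, the algorithm may stop once $\mathrm{ALG}\ge5k$. Until then, it tries to lose at most $3/5$ of what it keeps, which also gives the ratio $8/5$.

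This cannot work if many pairwise conflicting items arrive. However, the optimum can use only one of them per bin. If those that we lose are smaller than 5, we can account for all of them by charging 5 to each bin. A bin of size $L$ that has lost $r$ in other items is then charged $L+r+5$. This is at most $3L-7$ exactly when $r\le2(L-6)$, which is the test in Rule 2 below. Summing over the bins gives $3\,\mathrm{ALG}-7k$, and this is less than $\frac85\mathrm{ALG}$ whenever $\mathrm{ALG}<5k$.

### 3.2 The algorithm

**Algorithm SPREAD:** Once the total size of the bins is at least $5k$, reject all further items. Until then some bin is light, and the current item $x$ is handled by the first rule that applies.

1. If no bin is bare, insert $x$ into a light bin. Prefer a plain bin if $x$ is large, and a non-plain bin otherwise.
2. If inserting $x$ into some non-full bin would give $r\le2(L-6)$, do so.
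3. If $x$ fits in a light bin that is not free, and $x$ or some item of that bin is large, insert $x$ there.
4. If there is a free bin, insert $x$ there.
5. Now every bare bin has a head. Let $z$ be the largest of these heads and $B$ its bin. If $z\le x<5$, reject $x$, unless inserting it into $B$ would bring the total size to at least $5k$. In all other cases insert $x$ into $B$.

Ties are broken arbitrarily.

### 3.3 The analysis

In the three lemmata we assume that **the total size never reaches $5k$**. Then some bin is light after every step, and Rule 5 inserts $x$ only if $x<z$ or $x\ge5$.

A full bin is never touched. A heavy bin is touched only by Rule 2, which makes it full. Together with (1), this shows that a bin that is not bare never becomes bare. Thus the run consists of *Phase 1*, in which Rules 2–5 are used, possibly followed by *Phase 2*, in which only Rule 1 is used.

Call a step a *contest* if Rule 5 handles a non-small item. In Phase 1, items are lost only under Rule 2 and in contests. Indeed, a small item fits under Rule 5, and an item that does not fit in a free bin exceeds 7, so Rule 2 takes it before Rule 4.

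An item is *discarded* if it is the item $x$ rejected, or the item $z$ removed, in a contest. Discarded items are smaller than 5. The *waste* $w(C)$ of a bin $C$ is the total size of the items removed from it so far, not counting the discarded ones.

The first lemma describes the packing in Phase 1.

**Lemma 1** *At the beginning of every step of Phase 1:*

(i) *Every non-full bin is bare, is plain, or has a large head.*

(ii) *If there is a plain bin, then no light bin has a large head.*

(iii) *Any two items among the heads and the discarded items conflict.*

*If, moreover, the current item $x$ is not small and Rule 2 does not apply, then:*

(iv) *The item $x$ conflicts with every head and every discarded item.*

(v) *If $4<x<5$ and there is a plain bin, then Rule 3 applies.*

*Proof* We use induction. Claims (i)–(iii) hold initially. Assuming them, we first derive (iv) and (v).

(iv): Suppose that $x+h\le8$ for a head $h$. Inserting $x$ into the bin of $h$ keeps $h$, so $L>6$. Since Rule 2 does not apply, $r>0$. If $h$ is medium, then $r<1$ by (i), and $L>7$ by (1). If $h$ is large, then $r<2$ because the bin is not full, and $L\ge x+h>7$. Either way Rule 2 applies, a contradiction.

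Now let $y$ be a discarded item, and take any bare bin. At the beginning of the contest that discarded $y$, this bin was bare and had a head of size at most $y$. While a bin stays bare, its head can be replaced only by a smaller one. So it now has a head $h\le y$, and $x+y\ge x+h>8$.

(v): Inserting $x$ into a plain bin keeps the largest old item, so $r<1$. If $r>0$, then $L>7$ by (1), and Rule 2 would apply. Hence $x$ fits.

It remains to show that (i)–(iii) hold after the step, provided that some bin is still bare.

(i): Rule 2 produces a full bin, and Rule 3 a bin with a large item. Rule 4 with a small $x$ produces a free or plain bin. An insertion of a non-small $x$ by Rule 4, or by Rule 5 (which removes $z$, by (iv)), produces a bare bin or a bin with a large item. Finally, suppose that Rule 5 handles a small $x$. Then $z$ is medium, as Rule 3 did not apply. Two medium items do not conflict, so by (iii) $B$ is the only bare bin. It must therefore still be bare after the step.

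(ii): A bin becomes plain only when Rule 4 handles a small item. Then no light bin has a large head, as Rule 3 did not apply. A bin receives a large head and stays light only when Rule 4 or 5 handles an item with $4<x<5$. Then there is no plain bin, by (v).

(iii): Only $x$ can join the set of heads and discarded items, and only if it is not small and Rule 2 does not apply. So the claim follows from (iv). □

The next lemma bounds the waste.

**Lemma 2**

(i) *After every step of Phase 1, each bin $C$ satisfies $w(C)\le2\max\{s(C)-6,\,0\}$.*

(ii) *In Phase 2, at most one light bin is not plain, and every insertion with $r>0$ has $L>5$ and $r\le\frac35L$.*

(iii) *At all times, each bin $C$ satisfies $w(C)\le\frac35s(C)$, and light bins have no waste.*

*Proof* (i): Rule 2 wastes at most $2(L-6)$. A contest wastes only small items of a bare bin, hence less than 1, and wastes nothing unless $x>7$. So any step that creates waste creates at most $2(L-6)$ of it. It also makes the bin full, so this happens at most once per bin.

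(ii): By Lemma 1(i), every light bin is bare or plain before the last step of Phase 1. That step changes only one bin, so Phase 2 starts with at most one light bin that is not plain. In Phase 2, a large item always gives $L>5$: either the small items of the bin, of total size at least 1, all stay, or (1) applies to one of them. Any other item goes to the non-plain light bin if there is one. Thus the first claim is preserved.

Suppose that $r>0$ and $x$ is large. Some bin remains light, so there were at least two light bins, and the chosen one is plain. If $x\le7$, then either the largest old item stays or all the others do, so $r\le3<\frac35L$. If $x>7$, then $r<4<\frac35L$.

Suppose that $r>0$ and $x$ is not large. Then $x$ is medium. The bin is light and not bare, so it has no large item, and its largest old item stays. For a removed item $e$ we thus have $L\ge x+e$ as well as $L>8-e$. Hence $L>4+x/2>5$ and

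$$L+r<5+x<\tfrac85\,(4+x/2)<\tfrac85L .$$

(iii): This follows from (i) and (ii), since $2(L-6)\le\frac35L$ for $L\le8$ and heavy bins are not touched in Phase 2. □

The last lemma replaces the charging scheme. Here OPT and ALG refer to the items presented so far.

**Lemma 3** *Let $k\ge2$. If no bin is plain at the beginning of a contest, then right after this contest*

$$\mathrm{OPT}\le3\,\mathrm{ALG}-7k. \tag{2}$$

*Proof* At the beginning of the contest no bin is free or plain, so by Lemma 1(i) every non-full bin has a head. Let $U$ consist of these heads, the items discarded earlier, and $x$. By Lemma 1(iii) and (iv), the items of $U$ conflict pairwise.

Consider the packing after the contest. Call a bin *marked* if it contains an item of $U$. The bin $B$ of Rule 5 is marked, and every unmarked bin is full. Let $u(C)=\min\{a,5\}$ if $C$ contains $a\in U$, and let $u(C)=0$ if $C$ is unmarked.

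At least two bins are marked. Otherwise all bins except $B$ are full. The larger of $x$ and $z$ exceeds 4, so having it in $B$ gives a total size above $6(k-1)+4\ge5k$. If $z\ge x$, this total was reached before the contest, and if $x>z$, Rule 5 reaches it by inserting $x$. Both contradict our assumption.

Any two marked bins satisfy $u(C)+u(C')>8$, because their items from $U$ conflict and both exceed 3. Hence the average of $u$ over the marked bins exceeds 4.

The optimum packs at most $k$ items of $U$. Count 5 for each of them, plus its excess over 5 if it has any. Items of $U$ larger than 5 are not discarded, so they are in the algorithm's bins. Their excesses and all the items outside $U$ add up to $\sum_C\bigl(s(C)+w(C)-u(C)\bigr)$. Lemma 2(i) says that $w(C)\le2s(C)-2\min\{s(C),6\}$, and so

$$
\begin{aligned}
\mathrm{OPT}&\le5k+\sum_C\bigl(s(C)+w(C)-u(C)\bigr)\\
&\le3\,\mathrm{ALG}-7k-\sum_C\bigl(2\min\{s(C),6\}+u(C)-12\bigr).
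\end{aligned}
$$

In the last sum, an unmarked bin contributes 0 and a marked bin contributes at least $3(u(C)-4)$. The sum is therefore nonnegative. □

**Theorem 1** *For every $k\ge2$,* SPREAD *is $8/5$-competitive for the* sum*-objective on proportional instances of the removable variant.*

*Proof* **Case A.** The total size reaches $5k$. Then $\mathrm{OPT}\le8k\le\frac85\mathrm{ALG}$. In the other two cases we assume that this does not happen, so the lemmata apply.

**Case B.** Some contest begins with no plain bin.

At that time every bin is full or contains a non-small item. This remains true, because an inserted non-small item is kept, and a small item causes removals only under Rule 2. So no bin is ever plain again, and (2) holds after the last contest.

Each later step increases OPT by at most $x$ and ALG by $x-r$, so it preserves (2) if $r\le2(x-r)$. Under Rule 2 the old size of the bin is below 6, and thus $x-r>L-6\ge r/2$. The other remaining steps of Phase 1 have $r=0$. In Phase 2 there is only one light bin by Lemma 2(ii). It must stay light, so again $r=0$.

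Thus (2) holds at the end. Since $k>\mathrm{ALG}/5$, we get $\mathrm{OPT}\le\left(3-\frac75\right)\mathrm{ALG}=\frac85\mathrm{ALG}$.

**Case C.** Every contest begins with a plain bin present.

We show that the total size of all lost items is at most $\frac35\mathrm{ALG}$. If there is no contest, this is Lemma 2(iii). Otherwise consider the first contest. By Lemma 1(ii), $z$ is medium, and so by (iii) $B$ is the only bare bin. By (iv) we have $x>4$, and then $x\ge5$ by (v). Hence $B$ becomes heavy and Phase 1 ends. In particular, $z$ is the only discarded item and $B$ is never touched again.

Let $C$ be a bin that is light at the end, and let $c$ be its size at the time of the contest. At the end we have $w(C)=0$, $s(C)\ge c$, and $s(B)\ge x$. Lemma 2(iii) covers all the other bins, so it suffices to show that

$$z+w(B)\le\tfrac35\,(x+c).$$

If $x\le7$, then $w(B)=0$, so the left side is at most 4. Also $x+c>8$, as neither Rule 3 nor Rule 4 applied to $C$, so the right side exceeds 4.

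If $x>7$, then $w(B)<1$, so the left side is less than 5. Also $c>2$, as Rule 2 did not apply to $C$, so the right side exceeds $27/5$. □

## 4 Conclusion and open problems

The assumption $k\ge2$ is used only once, in the inequality $6(k-1)+4\ge5k$ in Lemma 3. It cannot be dropped, since $8/5<\phi$ [4]. The analysis of SPREAD is tight, as shown by $k$ items of size 5 followed by $k$ items of size 8. We leave open the optimal ratio for the problem, for which the lower bounds of [1,3] are well below $8/5$.

## References

1. J. Balogh, G. Dósa, L. Epstein, and Ł. Jeż. Lower bounds on the performance of online algorithms for relaxed packing problems. In *Proc. of IWOCA*, LNCS 13270, pages 101–113, 2022. arXiv:2201.05999.
2. M. Bienkowski, M. Pacut, and K. Piecuch. An optimal algorithm for online multiple knapsack. In *Proc. of the 47th ICALP*, pages 13:1–13:17, 2020. arXiv:2002.04543.
3. M. Cygan, Ł. Jeż, and J. Sgall. Online knapsack revisited. *Theory of Computing Systems*, 58(1):153–190, 2016.
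4. K. Iwama and S. Taketomi. Removable online knapsack problems. In *Proc. of the 29th ICALP*, pages 293–305, 2002.
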